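# Deterministic Linear Programming in Fixed Dimension d Takes Θ(d² log log n) Rounds of Arithmetic and Comparisons on n Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the deterministic parallel complexity of linear programming with $n$ inequalities and a fixed number $d$ of variables in the model of Ajtai and Megiddo, where rounds of arithmetic operations and comparisons are counted and processor allocation is free. Their bound of $O((\log\log n)^d)$ for $n$ processors is reduced to $O(d^2\log\log n)$, and $n/\log\log n$ processors suffice. We also prove that $n$ processors need $\Omega(d^2\log\log n)$ rounds, even to decide feasibility. Both implied constants are absolute. The number of operations per processor in a round is a constant that may depend on $d$, and $n$ is large in terms of $d$ and that constant.

## 1. Introduction

Linear programs with $n$ inequalities in a fixed number $d$ of variables can be solved sequentially in linear time [14]. With randomization, $n$ processors solve them almost surely in constant time [4]. Deterministic algorithms are slower: Valiant [18] proved that $n$ processors need $\Theta(\log\log n)$ rounds of comparisons to find a maximum, which is the case $d=1$. Ajtai and Megiddo [2] extended Valiant's model to allow arithmetic, and obtained the bound $O((\log\log n)^d)$ for every fixed $d$. Goodrich [11] (see also Goodrich and Ramos [12]) achieved that time with linear work on a CRCW-PRAM, and Dyer and Sen [8] gave another linear-work algorithm with time polynomial in $\log\log n$. We know of no published deterministic bound for $n$ processors with an exponent below $d$, even when allocation is free.

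We show that in the model of [2] the exponent is 1 in every dimension, and that the dimension costs a factor of $\Theta(d^2)$ in the number of rounds. For $p$ processors put

$$q=\min\{n,\max\{2,p/n\}\},\qquad \Lambda=\ln\frac{\ln n}{\ln q}. \tag{1}$$

Thus $\Lambda=\ln\log_2 n$ when $p\le n$. In each round a processor may perform $c$ operations, where $c$ does not depend on $n$ or $p$. If $c$ and $n$ are large enough in terms of $d$, then $n/p+O(d^2(\Lambda+1))$ rounds suffice (Theorem 4.5). Conversely, for every $c$, more than $d^2\Lambda/5$ rounds are necessary once $\Lambda$ is large in terms of $d$ and $c$ (Theorem 5.7). No general position is assumed. The upper bound is not a PRAM bound: we do not charge for deciding which operations to perform, and our rule for this decision rests on an existence proof.

The exponent in [2] comes from a recursion on the dimension. We use instead Clarkson's observation [7] that the optimum of a subproblem either solves the whole problem or violates a member of a fixed optimal basis. Chazelle and Matoušek [6] derandomized his method by means of nets. Alon and Megiddo [4] and Assadi, Karpov, and Zhang [5] accelerated it by increasing the weights of violated constraints by large factors. Our factor depends on the constraint, and grows doubly exponentially as the constraint is promoted, like the number of processors per surviving element in [2; 18]. We also need to find a net in a single round, which is done in Section 3. The algorithm is given in Section 4 and the lower bound in Section 5.

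## 2. Preliminaries

The problem is

$$\text{Minimize } w^Tx\quad\text{subject to}\quad h_i(x)\ge 0\quad(i=1,\dots,n),$$

where the $h_i$ are affine functions on $\mathbb R^d$. We must return an optimal point, or report that the problem is infeasible or unbounded. The set of constraints is denoted by $H$, and constraints with different indices count as different. We write $D=d+1$ and $\log=\log_2$. Constants in $O(\cdot)$ are absolute, and those in $O_d(\cdot)$ may depend on $d$.

### 2.1 The model

We use the generalization of Valiant's model in [2, Section 6], over the reals. There are $p$ processors and a central processor. In a *round*, each processor receives copies of at most $c$ numbers, each an input coefficient or a previously computed value. It performs at most $c$ arithmetic operations and comparisons, and reports the outcomes of the comparisons. We call $c$ the *capacity*. The central processor sees only these outcomes. It has unlimited computing power, and decides what is done in the next round. Numbers not in use remain in storage, so the model also makes sense for $p<n$. Every round is counted, whether it is spent on arithmetic or on comparisons.

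A *test* is a question about $O_d(1)$ input coefficients that is expressed by a first-order formula of length $O_d(1)$ in the language of ordered fields. By quantifier elimination [17], its answer is determined by the signs of $O_d(1)$ fixed polynomials of degree $O_d(1)$. So a processor of sufficiently large capacity can perform a test in one round. We first describe our procedures by their numbers of rounds and tests, and assign the tests to processors in Theorem 4.5.

### 2.2 Bases

Suppose we are given a set $B_0$ of at most $D$ additional constraints, on whose solution set $P_0$ the objective is bounded below. Call $S\subseteq H$ *feasible* if it has a solution in $P_0$. In that case let $x(S)$ be the unique such solution that lexicographically minimizes
$$v(x)=(w^Tx,\|x\|^2).$$

**Definition 2.1.** A *basis* of $S$ is a set $B\subseteq S$ with $|B|\le D$ such that either $B$ is infeasible, or $S$ is feasible and $x(B)=x(S)$.

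We use Helly's theorem: a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.

**Proposition 2.2.** *(i) Every $S\subseteq H$ has a basis, and one can be found in one round with $O_d(1+|S|^{d+2})$ tests.*

*(ii) Let $B$ be a basis of $H$ and let $R\subseteq H$ be feasible. If $x(R)$ satisfies $B$, then $H$ is feasible and $x(R)=x(H)$.*

*Proof:* Apply Helly's theorem to the constraints of $S$ and one more convex set. This set is $P_0$ if $S$ is infeasible, and $\{x\in P_0\mid v(x)<v(x(S))\}$ otherwise. The constraints in the resulting subfamily form a basis. To find one, test each $B\subseteq S$ with $|B|\le D$ for feasibility, and test for each $h\in S$ whether $x(B)$ exists and satisfies $h$.

In (ii), $B$ is feasible, hence so is $H$. Also $v(x(H))=v(x(B))\le v(x(R))\le v(x(H))$. The uniqueness of $x(B)$ gives the claim. ∎

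**Proposition 2.3.** *The linear programming problem reduces to two computations of a basis of $n$ constraints and $O_d(1)$ further operations.*

*Proof:* Let $\bar h_i$ be the linear part of $h_i$. First find a basis of the system $\bar h_i(z)\ge0$, with objective zero and $B_0=\{w^Tz\le-1\}$.

If this system is feasible, the original problem is either unbounded or infeasible. A basis of $H$ with objective zero and $B_0=\emptyset$ tells us which.

Otherwise, by Farkas' lemma, $w^Tz$ is a nonnegative combination of the $\bar h_i$ in the basis. The corresponding $h_i$ can therefore serve as $B_0$ for the original objective, and we find a basis $B$ of $H$. If it is feasible, $x(B)$ is the projection of the origin onto the flat defined by the constraints of $B\cup B_0$ that are tight at $x(B)$. We compute it by trying all subsets of $B\cup B_0$. ∎

### 2.3 Types

For a list of $m$ constraints and a point $x$, let $V(x)$ be the set of indices of the constraints violated by $x$. The *type* of the list is the family $\{V(x)\mid x\in\mathbb R^d\}$.

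We need the bound of Warren [19], in the form that allows zero signs [15]: $M\ge N$ real polynomials of degree at most $\Delta$ in $N$ variables have at most $(O(\Delta M/N))^N$ sign patterns. Its use in counting configurations follows Goodman and Pollack [10].

**Proposition 2.4.** *Let $m\ge2$. The type of a list of $m$ constraints has $O_d(m^d)$ members and can be determined in one round with $O_d(m^{d+1})$ tests. There are at most $2^{O_d(m\log m)}$ possible types.*

*Proof:* The set $V(x)$ is constant on each of the $O_d(m^d)$ faces of the arrangement of the boundary hyperplanes. A set $V$ belongs to the type exactly when the system $h_i(x)<0$ $(i\in V)$, $h_i(x)\ge0$ $(i\notin V)$ is solvable. By Helly's theorem this is decided by the subsystems of at most $d+1$ inequalities. Over all $V$ there are $O_d(m^{d+1})$ such subsystems, and the solvability of each is a test. The type is therefore determined by the signs of $O_d(m^{d+1})$ polynomials of degree $O_d(1)$ in $Dm$ variables, and Warren's bound applies. ∎

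The $\epsilon$-net theorem of Haussler and Welzl [13] implies that every finite sequence of points in $\mathbb R^d$ has a subsequence, of length bounded in terms of $d$ and $\epsilon$, that meets each open halfspace containing more than a fraction $\epsilon$ of the sequence. Let $\nu=\nu(d)$ be this bound for $\epsilon=1/(2D)$.

**Proposition 2.5.** *Given a sequence of $K$ points, each specified as $x(B)$ with $|B|\le D$, we can find in one round with $O_d(K^{d+2})$ tests a subsequence $Y$ of at most $\nu$ points with the following property. Any constraint violated by more than $K/(2D)$ of the points is violated by a member of $Y$.*

*Proof:* The requirement that an affine function be negative on exactly a given set of the points is a system of linear inequalities in its $d+1$ coefficients. By Helly's theorem, tests on at most $d+2$ points at a time determine all the sets for which it is solvable. The central processor then chooses $Y$ by exhaustive search. ∎

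## 3. Finding a net

For probability measures $\mu,\mu'$ on the constraints define
$$\operatorname{dist}(\mu,\mu')=\max_x|\mu(V(x))-\mu'(V(x))|.$$
This satisfies the triangle inequality. A measure is held by the central processor as a list of weights on the indices.

We want a measure of small support close to a given $\mu$. Any one sample chosen in advance may be unrepresentative. We therefore choose many samples, most of which are representative whatever the input, and compare them with one another. A sample joined by short chains of agreements to most of the others must itself be representative. Chains of comparisons play a similar role in approximate selection [1; 3], and mutual testing is the basic idea of fault diagnosis [16].

**Proposition 3.1.** *Let $r\ge2$ be an integer and let $\mu$ have a support of size $m\le2^r$. In one round with $O_d(mr^{6d+7})$ tests we can find a measure $\mu'$, supported on $O_d(r^6)$ members of the support of $\mu$, with $\operatorname{dist}(\mu,\mu')\le1/r$.*

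*Proof:* We may assume $m\ge2$. Put
$$b=\lceil\log m\rceil\le r,\qquad N=2^b,\qquad \eta=\frac1{(2b+1)r}\ge\frac1{3r^2},\qquad s=c_1r^6,$$
where $c_1$ is a large integer depending on $d$. To each vertex $u$ of the cube $\{0,1\}^b$ we assign a sequence of $s$ indices from the support, with empirical measure $\mu_u$. Call $u$ *bad* if $\operatorname{dist}(\mu_u,\mu)>\eta$. This depends on the input only through the type of the $m$ constraints.

We claim that some assignment has fewer than $N/(4(b+1))$ bad vertices for every input. Draw all the indices independently from $\mu$, and fix a type. By Hoeffding's inequality and Proposition 2.4, a vertex is bad with probability at most
$$O_d(m^d)\,e^{-2s\eta^2}\le2^{-c_2r^2},$$
where $c_2$ can be made arbitrarily large by the choice of $c_1$. Different vertices are independent, and $4(b+1)\le8r$. So the probability of at least $N/(4(b+1))$ bad vertices is at most $2^{N-c_2rN/8}$. There are at most $2^{O_d(rN)}$ types, and the claim follows for large $c_2$. The central processor fixes such an assignment, which requires no tests.

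For every edge $uu'$ of the cube we now determine the type of the $2s$ constraints assigned to its endpoints. This takes one round and $O_d(Nbs^{d+1})=O_d(mr^{6d+7})$ tests, and it reveals $\operatorname{dist}(\mu_u,\mu_{u'})$. Call the edge *short* if this distance is at most $2\eta$. An edge with no bad endpoint is short.

Choose two vertices $u,u'$ independently and uniformly. For $j=0,\dots,b$, let $z_j$ take its first $j$ coordinates from $u'$ and the others from $u$. Each $z_j$ is uniformly distributed, so with probability greater than $3/4$ none of them is bad. Consecutive $z_j$ are equal or adjacent. Hence some vertex reaches more than $3N/4$ vertices by paths of at most $b$ short edges.

The central processor picks any vertex $u$ with this property. Among the vertices it reaches, at least one is not bad. Therefore $\operatorname{dist}(\mu_u,\mu)\le2b\eta+\eta=1/r$, and we take $\mu'=\mu_u$. ∎

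The restriction $m\le2^r$ is removed by the usual device of approximating groups separately and merging the results (see [6]).

**Corollary 3.2.** *Let $n\ge16$, let $S$ be a set of $m\le n$ constraints, and let $r\ge2$ be an integer. With $O_d(mr^{6d+7})$ tests we can find $R\subseteq S$ of size $O_d(r^6+\log^{12}n)$ such that every point satisfying $R$ violates at most $2m/r$ members of $S$. This takes one round if $r\ge\log n$, and $O(\log\log\log n)$ rounds in any case.*

*Proof:* Assume $S\neq\emptyset$. Let $\mu_0$ be uniform on $S$, and put $r_j=r^{2^j}$. In stage $j=0,1,\dots$, divide the support of $\mu_j$ into as few groups of size at most $2^{r_j}$ as possible. Apply Proposition 3.1 with parameter $r_j$ to the conditional measures on all the groups simultaneously. Let $\mu_{j+1}$ be the mixture of the results, each weighted by the $\mu_j$-measure of its group. Then $\operatorname{dist}(\mu_j,\mu_{j+1})\le1/r_j$.

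Stop after the first stage that has a single group, and let $R$ be the final support. We stop at the latest when $r_j\ge\log n$. This gives the number of rounds. It also shows that the last $r_j$ is at most $\max\{r,\log^2n\}$, which gives the size of $R$. If $x$ satisfies $R$, then $V(x)$ has final measure zero, so $\mu_0(V(x))\le\sum_j1/r_j\le2/r$.

Stage 0 uses $O_d(mr^{6d+7})$ tests. If stage $j$ is not the last, it has at most $2m2^{-r_j}$ groups and leaves a support of size $O_d(mr_j^62^{-r_j})$. Stage $j+1$ then uses $O_d(mr_j^{12d+20}2^{-r_j})$ tests. These terms sum to $O_d(m)$. ∎

We call $R$ a *net of $S$ with parameter $r$*.

## 4. The algorithm

By Proposition 2.3 it is enough to find a basis of $H$. Let $q$ and $\Lambda$ be as in (1). Throughout this section $n$ is large in terms of $d$.

### 4.1 Levels and periods

Every constraint has a *level*, initially 1. We repeatedly solve the problem on the union of nets of all the levels, and promote violated constraints. High levels contain few constraints, so we can afford very accurate nets for them. Low levels contain many, so we examine them only occasionally.

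Let $\alpha=1/(12d+14)$ and define
$$q_1=q,\qquad\rho_\ell=\min\{q_\ell,n\}^\alpha,\qquad q_{\ell+1}=q_\ell\rho_\ell,\qquad n_\ell=nq/q_\ell .$$
Let $J$ be the least index with $n_{J+1}<1$. After $\lceil\Lambda/\ln(1+\alpha)\rceil$ steps of the recurrence we have $q_\ell\ge n$. After $1/\alpha+1$ more we have $q_\ell>n^2\ge nq$. Hence
$$J=O(d(\Lambda+1)).$$

For $1\le\ell\le J$, let $K_\ell$ be the least of the numbers $1,2,4,\dots$ that is at least $J/\ell^2$. Put
$$T=10DK_1,\qquad r_\ell=\lceil40D\nu\ell^2\rho_\ell\rceil .$$
Since $J\le K_1<2J$ and $K_\ell\le1+2J/\ell^2$, we have
$$T\le20DJ,\qquad T/K_\ell\le20D\ell^2,\qquad\sum_{\ell=1}^JK_\ell<5J\le\frac T{2D}. \tag{2}$$
For each $\ell$, divide the iterations $1,\dots,T$ into consecutive intervals of length $K_\ell$, called *$\ell$-periods*.

Let $S_\ell$ denote the current set of constraints of level $\ell$. Iteration $t$ consists of four steps.

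1. For every $\ell$ such that an $\ell$-period begins at $t$, find a net $R_\ell$ of $S_\ell$ with parameter $r_\ell$. The other nets are retained.
2. Find a basis $B_t$ of $R_1\cup\dots\cup R_J$. If it is infeasible, return it and stop. Otherwise let $x_t=x(B_t)$.
3. For every $\ell$ such that an $\ell$-period ends at $t$, apply Proposition 2.5 to the $K_\ell$ points of that period, obtaining $Y_\ell$.
4. For all these $\ell$ simultaneously, promote to level $\ell+1$ each member of $S_\ell$ that is violated by a point of $Y_\ell$.

After iteration $T$, compare all the values $v(x_t)$ in one round, and return a set $B_t$ with the largest value.

Since $K_\ell$ divides $K_{\ell-1}$, the end of an $(\ell-1)$-period is also the end of an $\ell$-period. Thus $S_\ell$ changes only at the ends of $\ell$-periods.

### 4.2 Correctness

**Proposition 4.1.** *At most $n_\ell$ constraints ever reach level $\ell$. In particular, none reaches level $J+1$.*

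*Proof:* The claim holds for $\ell=1$. Suppose it holds for some $\ell\le J$. Each point of an $\ell$-period satisfies the net $R_\ell$ of that period, so it violates at most $2n_\ell/r_\ell$ members of $S_\ell$. By (2), the total number of promotions from level $\ell$ is at most
$$20D\ell^2\cdot\nu\cdot\frac{2n_\ell}{r_\ell}\le\frac{n_\ell}{\rho_\ell}=n_{\ell+1}.$$
∎

**Proposition 4.2.** *The algorithm returns a basis of $H$.*

*Proof:* This is clear if it stops in Step 2. Suppose it does not, and fix a basis $B$ of $H$.

Consider $h\in B$. The time it spends on level $\ell$ is a union of $\ell$-periods, and at most one of these ends with its promotion. In each of the others, $h$ is violated by at most a fraction $1/(2D)$ of the points, by the choice of $Y_\ell$. So the number of $t$ for which $x_t$ violates $h$ is at most
$$\frac T{2D}+\sum_{\ell=1}^JK_\ell<\frac TD .$$
As $|B|\le D$, some $x_t$ satisfies all of $B$. By Proposition 2.2, $H$ is feasible and this point is $x(H)$.

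No value $v(x_t)$ exceeds $v(x(H))$, so the returned set $B_t$ has $v(x(B_t))=v(x(H))$. Since $x(H)$ satisfies $B_t$, uniqueness gives $x(B_t)=x(H)$. ∎

### 4.3 The cost

**Proposition 4.3.** *The algorithm performs $O_d(nq)$ tests in all.*

*Proof:* Level $\ell$ has $O_d(\ell^2)$ periods. In each of them, Steps 1 and 4 use $O_d(n_\ell r_\ell^{6d+7})$ tests for this level. We have $\rho_\ell^{6d+7}\le q_\ell^{1/2}$ and $q_\ell\ge2^{\alpha\ell}$. The total for these steps is therefore
$$O_d\Big(nq\sum_{\ell\ge1}\ell^{12d+16}\,2^{-\alpha\ell/2}\Big)=O_d(nq).$$

Both $J$ and $T$ are $O_d(\log\log n)$, so the union of the nets has size at most $n^{6\alpha+o(1)}$. Since
$$6\alpha(d+2)=\frac{3d+6}{6d+7}\le\frac9{13},$$
all the executions of Step 2 together use $o(n)$ tests. Step 3 and the final comparison use a number of tests polynomial in $T$, which is also $o(n)$. ∎

**Proposition 4.4.** *The tests are performed in $O(d^2(\Lambda+1))$ rounds.*

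*Proof:* Call level $\ell$ *slow* if $r_\ell<\log n$. Every step takes one round, except Step 1 when it treats a slow level. Apart from these exceptions there are at most $4T+1=O(d^2(\Lambda+1))$ rounds.

If level $\ell$ is slow, then $\rho_\ell<\log n$. For large $n$ this implies
$$q^{(1+\alpha)^{\ell-1}}=q_\ell<(\log n)^{1/\alpha}.$$
Hence $\ell=O_d(\log\log\log n)$. By (2) and Corollary 3.2, all the nets of slow levels together take $O_d((\log\log\log n)^4)$ rounds. If there is a slow level at all, then $q<(\log n)^{1/\alpha}$, so $\Lambda\ge\frac12\ln\ln n$ for large $n$. The additional rounds then number at most $\Lambda$. ∎

**Theorem 4.5.** *For every $d$ there are $c_0$ and $n_0$ with the following property. For $n\ge n_0$ and every $p\ge1$, linear programs with $d$ variables and $n$ inequalities can be solved deterministically in the model of Section 2.1, by $p$ processors of capacity $c_0$, in*
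$$n/p+O(d^2(\Lambda+1))$$
*rounds. The implied constant is absolute.*

*Proof:* The two basis computations of Proposition 2.3 use at most $c_3nq$ tests, where $c_3$ is an integer depending on $d$. Choose $c_0$ so that in one round a processor can perform $2c_3$ tests, or the additional operations of that proposition. A round with $W$ tests is then carried out in $\lceil W/(2c_3p)\rceil$ rounds. Since $nq\le\max\{2n,p\}$, this adds at most $n/p+1$ to the number of rounds given by Proposition 4.4. ∎

## 5. The lower bound

Fix $d$, a capacity $c\ge2$, and a deterministic algorithm that decides feasibility with $p$ processors. We regard it as idle after it halts. We assume that $\Lambda$ is large in terms of $d$ and $c$. In particular $q<n$, so the number $\bar p=nq$ is at least $\max\{p,2n\}$.

Our adversary maintains a degenerate input whose degeneracy no processor has seen, an idea used for sequential lower bounds by Erickson and Seidel [9]. Many of the boundary hyperplanes pass through one flat of codimension $k$. Any $k$ generic hyperplanes meet in such a flat, so a computation that involves only $k$ of them cannot notice this. A hypergraph version of Valiant's independent-set argument [18] preserves the situation for $k\Lambda$ rounds. The adversary then gives up only two dimensions and starts again. Summing over $k=d-2,d-4,\dots$ gives the quadratic bound.

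### 5.1 Positions

A set of inputs is *$t$-uniform* if all comparisons in the first $t$ rounds have the same outcomes on all its members. If such a set contains both a feasible and an infeasible input, the algorithm needs more than $t$ rounds.

For a flat $F\subseteq\mathbb R^d$, let $\mathcal A(F)$ be the vector space of affine functions on $F$.

**Definition 5.1.** A *position at time $t$* consists of:

(i) a flat $F$ and a set $I\subseteq\{1,\dots,n\}$ of *free* indices;

(ii) fixed constraints $h_i$ $(i\notin I)$ whose solution set $P$ lies in $F$ and has nonempty interior relative to $F$;

(iii) an affine map $E:\mathcal A(F)\to\mathcal A(\mathbb R^d)$ such that $E(g)$ agrees with $g$ on $F$ for every $g$.

We identify $(g_i)\in\mathcal A(F)^I$ with the input in which $h_i=E(g_i)$ for $i\in I$. We require that some neighborhood of $0$ in $\mathcal A(F)^I$ be $t$-uniform.

Such an input is feasible exactly when the inequalities $g_i\ge0$ have a solution in $P$. At time 0 we take $F=\mathbb R^d$, all indices free, and $E$ the identity.

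We follow the algorithm for at most $d^2\Lambda+d$ rounds, and put
$$\kappa=c^{\,d^2\Lambda+d}.$$
A number available after $t$ rounds has been computed from at most $c^t$ input coefficients. On an open $t$-uniform subset of $\mathcal A(F)^I$ it is a fixed rational function of the coefficients of the $g_i$, and the instructions for round $t+1$ are also fixed. Consider all the values that a given processor may compute in that round, and all the differences of values it may compare, over all its branches. They form a finite family of rational functions involving at most $\kappa$ free indices altogether. (A branch that divides by the zero function is never taken, and is ignored.) We call this set of indices the *scope* of the processor.

### 5.2 Refining classes

Suppose each free index $i$ has a sign $\sigma_i\in\{1,-1\}$.

**Definition 5.2.** A *class system* is a family of disjoint nonempty sets of free indices, each containing equally many indices of the two signs. Its *weight* is half the number of its indices. A *refinement* of it is a class system each of whose classes lies inside one of the original classes.

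**Proposition 5.3.** *Consider a class system of weight $m$ with $M\ge1$ classes, and at most $\bar p$ scopes of size at most $\kappa$. Let $Q=\bar p/m$, and suppose that*
$$m\ge128\kappa^2Q^2M. \tag{3}$$
*For every integer $j\ge1$ there is a refinement of weight at least $m/(16\kappa^2Q^{1/j})$, with at most $2QM$ classes, such that each scope contains at most one index of each new class and at most $j$ indices of the refinement altogether.*

*Proof:* Note that $Q\ge4$. Put $\pi=1/(8\kappa^2Q^{1/j})$ and $K=\lceil Q\rceil\le2Q$. Independently keep each index with probability $\pi$ and give it one of $K$ colors uniformly. A *part* consists of the kept indices of one class and one color. Let $W$ be the sum, over the $MK$ parts, of $\min\{X^+,X^-\}$, where $X^+$ and $X^-$ count the two signs in the part.

For each part, $X^+$ and $X^-$ are independent binomial variables with a common mean $\xi$. Thus
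$$\mathbf E\min\{X^+,X^-\}=\xi-\tfrac12\mathbf E|X^+-X^-|\ge\xi-\sqrt{\xi/2}.$$
The means sum to $m\pi$, and (3) gives $MK\le m\pi/8$. By the Cauchy–Schwarz inequality,
$$\mathbf EW\ge m\pi-\sqrt{MKm\pi/2}\ge\tfrac34m\pi .$$

A *conflict* is either a pair of indices lying in one part and one scope, or a set of $j+1$ kept indices lying in one scope. The expected number of conflicts is at most
$$\bar p\,\kappa^2\pi^2/K+\bar p\,(\kappa\pi)^{j+1}\le\tfrac18m\pi+\tfrac18m\pi .$$
Choose an outcome in which $W$ exceeds the number of conflicts by at least $m\pi/2$. Delete one index from each conflict. Each deletion lowers $W$ by at most one. Finally, delete the surplus of the majority sign from each part. The nonempty parts form the required refinement. ∎

### 5.3 Answering one round

A *phase* starts from a position with $d'=\dim F\ge1$. If $d'\ge3$, the phase is *ordinary* and we put $k=d'-2$. Otherwise it is the *last* phase and we put $k=d'$.

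Choose coordinates $(u,y)\in\mathbb R^{d'-k}\times\mathbb R^k$ on $F$, with the origin in the interior of $P$. For an affine map $\lambda:\mathbb R^{d'-k}\to\mathbb R^k$, let $\Pi_\lambda$ be the flat $y=\lambda(u)$. It is a plane in an ordinary phase and a point in the last phase.

During the phase we maintain two class systems on disjoint sets of indices, called *active* and *reserve*. The last phase has no reserve. The remaining free indices are *retired*.

A *parameter* $\theta$ consists of a map $\lambda$, a vector $a_C\in\mathbb R^k$ for each active class $C$, a function $f_C\in\mathcal A(F)$ for each reserve class $C$, and a function $g_i\in\mathcal A(F)$ for each retired index $i$. The parameters form a Euclidean space. A parameter defines an input $\Gamma(\theta)=(g_i)_{i\in I}$ by
$$g_i=\begin{cases}\sigma_i\,a_C^T(y-\lambda(u))&\text{if $i$ is in the active class $C$,}\\ f_C&\text{if $i$ is in the reserve class $C$.}\end{cases}$$
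The map $\Gamma$ is polynomial.

**Definition 5.4.** A parameter is *admissible* if every $a_C$ is nonzero and the following holds.

(i) In an ordinary phase, each $f_C$ is nonconstant on $\Pi_\lambda$, and each reserve class $C$ has a *witness* $x_C\in\Pi_\lambda$ in the interior of $P$. At $x_C$ the function $f_C$ vanishes, while the functions of all other reserve classes and of all retired indices are positive.

(ii) In the last phase, the point $\Pi_\lambda$, again called the witness, is in the interior of $P$, and the functions of all retired indices are positive there.

Every $g_i$ is nonnegative at every witness, so an admissible parameter defines a feasible input. The admissible parameters form an open set. Indeed, after a small change in $\theta$, the nonconstant affine function $u\mapsto f_C(u,\lambda(u))$ has a zero close to the old one, and the other requirements are open conditions.

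**Proposition 5.5.** *Suppose $\theta$ is admissible and $\Gamma(\theta)$ has an open $t$-uniform neighborhood $U$ in $\mathcal A(F)^I$. Refine the class systems, retiring the omitted indices, so that every scope of round $t+1$ contains at most one index of each class and at most $k$ active indices. Then the new systems have an admissible parameter whose input has a $(t+1)$-uniform neighborhood in $\mathcal A(F)^I$.*

*Proof:* We first find an admissible parameter for the new systems whose input lies in $U$. Keep $\lambda$ and the previously retired functions, and let each new active class inherit its vector. Add a constant $\epsilon>0$ to the function of each newly retired index. These functions become positive at all the old witnesses.

Suppose the old reserve class $C$ contains the new classes $C_1,C_2,\dots$. Choose $z\in\mathcal A(F)$ so that $(z,f_C)$ are coordinates on $\Pi_\lambda$ with origin $x_C$. We use tangents to a parabola in these coordinates. For $\delta>0$ put
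$$f_{C_j}=f_C-2j\delta z+j^2\delta^2,$$
and let $x_{C_j}$ be the point of $\Pi_\lambda$ with coordinates $(j\delta,j^2\delta^2)$. Then
$$f_{C_l}(x_{C_j})=(j-l)^2\delta^2,$$
which is zero for $l=j$ and positive otherwise. Choose first $\epsilon$ and then $\delta$ sufficiently small. The remaining requirements of Definition 5.4 hold by continuity, and the input stays in $U$. Thus the new admissible parameters with input in $U$ form a nonempty open set $\mathcal O$.

Next, let $Z$ be a scope. We claim that the map $\theta'\mapsto(g_i)_{i\in Z}$, defined on the whole new parameter space, has dense image in $\mathcal A(F)^Z$. The functions of the reserve and retired indices of $Z$ are separate components of the parameter, so they can be prescribed freely. For the active indices of $Z$, prescribe functions
$$b_i^Ty+\varphi_i(u),$$
where the $\varphi_i$ are affine and the $b_i\in\mathbb R^k$ are linearly independent. Such choices are dense, because there are at most $k$ of these indices. They lie in different classes, so we can set $a_C=\sigma_ib_i$ for $i\in C$. By independence, some affine $\lambda$ satisfies $b_i^T\lambda(u)=-\varphi_i(u)$ for all of them. This proves the claim.

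It follows that a nonzero polynomial in the coefficients of $(g_i)_{i\in Z}$ remains nonzero as a polynomial in $\theta'$. Apply this to the numerators and denominators of the finitely many nonzero rational functions of round $t+1$, for all the processors. There is a $\theta'\in\mathcal O$ at which none of these polynomials vanishes. All the rational functions then have constant signs on a neighborhood of its input in $\mathcal A(F)^I$. The intersection of that neighborhood with $U$ is $(t+1)$-uniform. ∎

### 5.4 Completing a phase

**Proposition 5.6.** *For every $b\ge0$ there are $b'$ and $\Lambda_1$, depending only on $b,d,c$, such that the following holds for $\Lambda\ge\Lambda_1$. Consider a position at time $t$ with $d'=\dim F\ge1$ and*
$$\ln(\bar p/|I|)\le\Lambda^b\ln q .$$
*Suppose that $t'=t+\lceil k\Lambda\rceil\le d^2\Lambda+d$.*

*(i) If $d'\ge3$, there is a position at time $t'$ whose flat has dimension $d'-2$ and whose set $I'$ of free indices satisfies $\ln(\bar p/|I'|)\le\Lambda^{b'}\ln q$.*

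*(ii) If $d'\le2$, some $t'$-uniform set contains both a feasible and an infeasible input.*

*Proof:* In this proof, $\operatorname{poly}(\Lambda)$ denotes a quantity bounded by a power of $\Lambda$ whose exponent depends only on $b,d,c$. Since $\ln n=e^\Lambda\ln q$, we have $|I|\ge\sqrt n$ for large $\Lambda$.

*The start.* Assign the signs and form one active class and, in an ordinary phase, one reserve class, each of weight $\lfloor|I|/4\rfloor$. Take $\lambda=0$, a small nonzero active vector, a small nonzero multiple of $u_1$ as the reserve function, and small positive constants as the retired functions. This parameter is admissible, with the origin as witness. Its input is close to $0$, so it has a $t$-uniform neighborhood.

*The rounds.* In each of the next $\tau=\lceil k\Lambda\rceil$ rounds, apply Proposition 5.3 to the active system with $j=k$ and to the reserve system with $j=\lceil\log Q\rceil$. Then apply Proposition 5.5. We must check that (3) continues to hold.

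For either system, let $Q_s$ and $M_s$ be the values of $Q$ and $M$ after $s\le\tau$ rounds of the phase, assuming that (3) has held so far. Put $\beta=\ln(32\kappa^2)=\operatorname{poly}(\Lambda)$. Initially $M_0=1$ and $\ln Q_0\le\operatorname{poly}(\Lambda)\ln q$. For both systems,
$$\ln M_s\le\sum_{i<s}\ln(2Q_i).$$
For the reserve system, $\ln Q_{i+1}\le\ln Q_i+\beta$. Hence
$$\ln(Q_sM_s)\le\operatorname{poly}(\Lambda)\ln q. \tag{4}$$
For the active system, $\ln Q_{i+1}\le(1+1/k)\ln Q_i+\beta$, and therefore
$$\ln Q_s\le(1+1/k)^s(\ln Q_0+k\beta).$$
Let $\gamma=d\ln(1+1/d)<1$. Since $k\ln(1+1/k)\le\gamma$ and $s\le k\Lambda+1$, we have $(1+1/k)^s\le2e^{\gamma\Lambda}$. Thus for both systems, when $\Lambda$ is large,
$$\ln(128\kappa^2Q_s^3M_s)\le\operatorname{poly}(\Lambda)\,e^{\gamma\Lambda}\ln q<e^\Lambda\ln q\le\ln\bar p .$$
As the weight is $\bar p/Q_s$, this is (3). By induction we reach time $t'$ with an admissible parameter whose input has an open $t'$-uniform neighborhood $U$.

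*The end of the last phase.* Choose indices $i^+,i^-$ of opposite signs in one active class. Their functions are $g$ and $-g$ for some $g$. The current input is feasible. Replacing $-g$ by $-g-\epsilon$ makes it infeasible, and keeps it in $U$ if $\epsilon>0$ is small. This proves (ii).

*The end of an ordinary phase.* Choose $i^+,i^-$ and $g$ in the same way. Let $C$ be a largest reserve class, write $f=f_C$, and choose $i^0\in C$. The function $g$ is nonconstant and vanishes on $\Pi_\lambda$, whereas $f$ is nonconstant on $\Pi_\lambda$. Hence
$$F'=\{x\in F\mid g(x)=f(x)=0\}$$
is a flat of dimension $d'-2$, and it contains $x_C$. Fix the functions of $i^+,i^-,i^0$ so that their constraints on $F$ read
$$g\ge0,\qquad-g-\epsilon f\ge0,\qquad f\ge0 .$$
For $\epsilon>0$, these three inequalities define exactly $F'$. For every other free index outside $C$, fix its function at the current one plus $\epsilon$. These functions are positive at $x_C$. So the solution set of all the fixed constraints lies in $F'$ and contains a neighborhood of $x_C$ in $F'$.

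Let $I'=C\setminus\{i^0\}$. Choose a linear map $E_0:\mathcal A(F')\to\mathcal A(F)$ that extends functions from $F'$ to $F$, and define
$$E'(g')=E(f+E_0(g')).$$
Since $f$ vanishes on $F'$, the function $E'(g')$ agrees with $g'$ there. The input corresponding to $0\in\mathcal A(F')^{I'}$ tends to the current input as $\epsilon\to0$. For small $\epsilon$ it therefore lies in $U$, and so do the inputs corresponding to a neighborhood of $0$. We have obtained a position at time $t'$.

Finally, $|I'|\ge|C|/2\ge\bar p/(Q_\tau M_\tau)$, with the values of the reserve system. By (4), this proves (i). ∎

**Theorem 5.7.** *For every $d\ge1$ and every capacity $c$ there is a $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$, then every deterministic $p$-processor algorithm in the model of Section 2.1 that decides the feasibility of $n$ linear inequalities in $d$ variables takes, on some input, more than*
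$$\Big(\frac{(d-1)^2}4+1\Big)\Lambda\ \ge\ \frac{d^2\Lambda}5$$
*rounds.*

*Proof:* The position at time 0 satisfies the hypothesis of Proposition 5.6 with $b=0$. Apply that proposition in dimensions $d,d-2,\dots$ until the last phase is completed. There are at most $d$ phases, so all the exponents $b$ and thresholds $\Lambda_1$ depend only on $d$ and $c$. Each phase has $k\le d$, so the total time is at most $d^2\Lambda+d$, as required.

The sum of the values of $k$ is $(d-1)^2/4+1$ for odd $d$, and $d(d-2)/4+2$ for even $d$. In both cases it is at least
$$\frac{(d-1)^2}4+1=\frac{d^2}5+\frac{(d-5)^2}{20}.$$
Each phase lasts at least $k\Lambda$ rounds. At the end there are a feasible and an infeasible input that the algorithm has not distinguished. ∎

**Corollary 5.8.** *Fix $d$ and a capacity $c\ge c_0(d)$, and let $n$ be large in terms of $d$ and $c$. In the model of Section 2.1, the optimal deterministic number of rounds for linear programming is*

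*(i) $\Theta(d^2\log\log n)$, with absolute constants, if $n/\log\log n\le p\le n$;*

*(ii) $\Theta(n/p+\Lambda+1)$, with constants depending on $d$ and $c$, for every $p$.*

*Proof:* Part (i) follows from Theorems 4.5 and 5.7 with $q=2$. For (ii) it remains to show that $n/(cp)$ rounds are necessary. On the input in which every constraint is $1\ge0$, all $n$ constant terms must be read, since changing any one of them to $-1$ makes the input infeasible. At most $cp$ of them are read in a round. ∎
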